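# SUMMABILITY OF SOBOLEV EFFICIENCIES FOR KERNEL REGRESSION WITH BOUNDED EIGENFUNCTIONS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asymptotic inference for kernel regularization often relies on uniformly bounded eigenfunctions. The symmetric periodic Gaussian kernel has them, but it exploits higher-order smoothness only under boundary conditions. We determine how far a change of eigenfunctions can repair this. Take a uniform design on an interval and a fixed orthonormal basis, and measure risk by the integrated asymptotic squared bias and variance. Let $\eta_m$ be the best efficiency, relative to Pinsker's bound, that nonincreasing eigenvalues achieve on the non-periodic Sobolev ball of order $m$. Let $\kappa$ be the limiting ratio of the largest to the average pointwise variance of series estimators in the basis. We prove that $\sum_m\eta_m$ is finite whenever $\kappa$ is, hence for every uniformly bounded basis, and that its supremum over bases with $\kappa\le K$ is $(e/2+o(1))K$ as $K\to\infty$. Conversely, every positive, nonincreasing, summable sequence of efficiencies can be guaranteed, up to a constant factor, by an arbitrarily small uniform perturbation of the cosine basis. With suitable tuning, the resulting estimator is rate optimal and asymptotically normal on Sobolev spaces of every integer order, without boundary conditions.

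**Key words and phrases:** Boundary effect, Denjoy–Carleman condition, estimation efficiency, lower bound, reproducing kernel, Sobolev space.

## 1. Introduction

Distribution theory for regularization in a reproducing kernel Hilbert space (RKHS) is much easier when the eigenfunctions of the kernel are uniformly bounded. This assumption underlies the functional Bahadur representation of Shang and Cheng (2013). An averaged version is common for series estimators; see Belloni et al. (2015). The assumption is hard to verify for standard kernels, as Janz, Akhavan and Tsybakov (2026) point out. One can instead design a kernel that satisfies it. This article quantifies what such a design must cost.

Consider the model
$$y_i=g_0(x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$
with $x_i$ uniform on $[0,\pi]$. Lin and Brown (2004) studied the periodic Gaussian kernel, whose eigenfunctions form the Fourier basis. Zeng and Xia (2019) introduced the symmetric periodic Gaussian kernel, whose eigenfunctions form the cosine basis. With this one basis they obtained the rate $n^{-2m/(2m+1)}$ and asymptotic normality for every Sobolev order $m$. Their function class, however, requires the odd derivatives of $g_0$ of order below $m$ to vanish at both endpoints. For $g_0(x)=x$ the asymptotic risk is at least of order $n^{-3/4}$.

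Passing from the Fourier basis to the cosine basis thus removes the boundary conditions for $m=1$. Can the improvement be continued to all orders while the eigenfunctions stay bounded?

Any fixed finite range of orders can be handled. Methods include splines (Nussbaum (1985)), polynomial-trigonometric regression (Eubank and Speckman (1990)), boundary-corrected wavelets (Cohen, Daubechies and Vial (1993)) and polyharmonic eigenfunctions (Adcock (2011)). Hou and Li (2026) obtained sharp rates with a kernel built from wavelets of sufficiently high fixed order. Schäfer and Ullrich (2025) studied which non-periodic smoothness the cosine coefficients themselves describe.

There are also indications that high orders are costly at a boundary. The boundary variance of local polynomials grows with their degree (Ruppert and Wand (1994)). Platte, Trefethen and Kuijlaars (2011) proved that recovery of analytic functions from equispaced samples cannot be both exponentially accurate and stable. We know of no earlier bound on the efficiency of an arbitrary bounded basis across Sobolev orders.

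We give such a bound and show that it is sharp. Fix a basis, allow any nonincreasing eigenvalues, and let $\eta_m\in[0,1]$ be the best asymptotic efficiency on the Sobolev ball of order $m$. Let $\kappa$ be the variance inflation factor defined in (2.1), which is at most $M^2$ for a basis bounded by $M$. For every $\delta>0$ we prove
$$\kappa\ \ge\ (2-\delta)\int_0^\infty\sup_{m\ge1}\,m\ln_+\frac{\eta_m}{\xi}\,d\xi-C_\delta .\tag{1.2}$$
A matching construction exists for every prescribed sequence of efficiencies, apart from finitely many low orders and factors close to one. It follows that the largest total efficiency $\sum_m\eta_m$ is asymptotic to $e\kappa/2$ for large $\kappa$.

In particular, no uniformly bounded basis has efficiency of order $1/(m\ln m)$ for all large $m$. We show that order $1/(m\ln^2m)$ is possible, even for a basis arbitrarily close to the cosines in the uniform norm. For nonincreasing sequences, summability is the exact dividing line.

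Section 2 introduces the bases and the integral in (1.2). Section 3 defines the estimator and its efficiency. The main results are in Section 4, and Section 5 compares specific bases. All proofs are in the Supplementary Material that follows.

## 2. Kernels with Bounded Eigenfunctions

### 2.1. Sobolev spaces and bases

Write $\|g\|^2=\pi^{-1}\int_0^\pi g^2$, with inner product $\langle\cdot,\cdot\rangle$. For an integer $m\ge1$, let $\mathcal W^m$ be the Sobolev space on $[0,\pi]$ without boundary conditions, and put
$$\|g\|_m^2=\|g\|^2+\|g^{(m)}\|^2,\qquad \mathcal B_m=\{g\in\mathcal W^m:\|g\|_m\le1\}.$$

A *basis* is an ordered orthonormal basis $\Phi=(\phi_k)_{k\ge0}$ of $L^2[0,\pi]$ in which each function is real and bounded. It is *uniformly bounded* if $M=\sup_k\|\phi_k\|_\infty<\infty$. Let $S_N=\operatorname{span}\{\phi_0,\ldots,\phi_{N-1}\}$ and
$$\kappa(\Phi)=\limsup_{N\to\infty}\frac1N\sup_x\sum_{k<N}\phi_k^2(x)=\limsup_{N\to\infty}\frac1N\sup_{0\ne v\in S_N}\frac{\|v\|_\infty^2}{\|v\|^2}.\tag{2.1}$$
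This compares the largest and the average asymptotic variance of the series estimator on $S_N$. Clearly $1\le\kappa\le M^2$.

When $\kappa<\infty$, we consider the kernels
$$H(s,t)=\sum_{k\ge0}\mu_k\phi_k(s)\phi_k(t),\qquad \mu_0\ge\mu_1\ge\cdots\ge0,\quad\sum_k\mu_k<\infty.\tag{2.2}$$
We call $\mu_k=e^{-k^2\omega^2/2}$ the *Gaussian eigenvalues*. Combined with the cosine basis $c_0=1$, $c_k(x)=\sqrt2\cos kx$, they give the standardized kernel of Zeng and Xia (2019) for the uniform design.

### 2.2. A logarithmic integral

For a nonnegative sequence $a=(a_m)_{m\ge1}$, define
$$\Lambda(a)=\int_0^\infty\sup_{m\ge1}\,m\ln_+\frac{a_m}{\xi}\,d\xi,\qquad \ln_+=\max(\ln,0).$$
After a change of variable, this is the integral in the Denjoy–Carleman theorem on quasianalytic classes; see Koosis (1988). The following facts are classical, and (iii) is a form of Carleman's inequality.

**Proposition 1.** *The functional $\Lambda$ has the following properties.*

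(i) *It is monotone and homogeneous of degree one, and $\Lambda(\max(a,b))\le\Lambda(a)+\Lambda(b)$.*

(ii) $\sup_m ma_m\le\Lambda(a)\le\sum_m ma_m$.

(iii) $\sum_ma_m\le e\Lambda(a)$.

## 3. The Method of Regularization and Its Efficiency

**Assumption 1.** *The $x_i$ are IID and uniform on $[0,\pi]$.*

**Assumption 2.** *The $\epsilon_i$ are IID and independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.*

For a kernel (2.2) and $\lambda>0$, the estimator $\hat g$ minimizes
$$\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda\|g\|_H^2$$
over the RKHS of $H$. The eigenvalues and $\lambda$ are deterministic and may depend on $n$ and $m$. The basis is fixed.

Put $w_k=\mu_k/(\mu_k+\lambda)$, $D=\sum_kw_k$ and $Q=\sum_kw_k^2$. For a regression function $g$, the asymptotic mean and variance used by Zeng and Xia (2019) are
$$g^\star=\sum_kw_k\langle g,\phi_k\rangle\phi_k,\qquad V_n(x)=\frac{\sigma^2}n\sum_kw_k^2\phi_k^2(x).$$
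The integrated asymptotic risk is therefore
$$R_n(g,w)=\sum_k(1-w_k)^2\langle g,\phi_k\rangle^2+\frac{\sigma^2Q}{n}.$$
The next result relates it to the actual risk. Its condition on $D$ covers the rate-optimal choices $D\asymp n^{1/(2m+1)}$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $\kappa<\infty$, $Q\ge1$ and $D=o(\sqrt n)$. Then, for any $g_0\in L^2$, possibly depending on $n$,*
$$\frac{E(\|\hat g-g_0\|^2\mid x_1,\ldots,x_n)}{R_n(g_0,w)}\xrightarrow{p}1.$$

The ball $\mathcal B_m$ is an ellipsoid whose $k$th semi-axis is $(1+o(1))k^{-m}$ (Kolmogorov (1936)). By Pinsker (1980), its minimax squared $L^2$ risk in Gaussian white noise of level $\sigma/\sqrt n$ is $(1+o(1))r_{n,m}$, where
$$r_{n,m}=P_m\Big(\frac{\sigma^2}n\Big)^{2m/(2m+1)},\qquad P_m^{2m+1}=(2m+1)\Big(\frac m{m+1}\Big)^{2m}.$$
Here $P_m>0.9$ for all $m$, and $P_m\ge1$ for $m\ge4$. We define the *efficiency of order $m$* by
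$$\eta_m(\Phi)=\liminf_{n\to\infty}\frac{r_{n,m}}{\inf_w\sup_{g\in\mathcal B_m}R_n(g,w)},$$
where $w$ runs over all nonincreasing sequences in $[0,1]$. Since $R_n$ is the risk of a linear estimator in white noise, $\eta_m\le1$.

Efficiency is tied to the approximation constant
$$J_m(\Phi)=\limsup_{N\to\infty}N^m\sup_{g\in\mathcal B_m}\operatorname{dist}(g,S_N),$$
with distance measured in $\|\cdot\|$.

**Proposition 3.** *For every basis and every $m\ge1$, the following hold.*

(i) *If $\eta_m>0$, then $J_m\le10m^2\eta_m^{-m-1/2}$.*

(ii) *If $J_m\le\rho^m$ with $0<\rho<\infty$, then $\eta_m\ge P_m/(t\rho+t^{-2m})$ for every $t>0$. Gaussian eigenvalues suffice to obtain this bound.*

## 4. Asymptotic Analysis

### 4.1. The lower bound and its sharpness

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that every basis satisfies*
$$\kappa(\Phi)\ge(2-\delta)\Lambda(\eta(\Phi))-C_\delta .$$
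*In particular, a basis bounded by $M$ has $\sum_m\eta_m\le CM^2$, where $C$ is an absolute constant.*

By Proposition 1(ii), full efficiency at one large order $m$ already requires $\kappa\ge(2-o(1))m$. The integral $\Lambda$ describes how the requirements of different orders accumulate. The next theorem shows that it does so exactly, to first order.

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $m_\delta$ and $C_\delta$ with the following property. If $0\le a_m\le1$ and $\Lambda(a)<\infty$, then some basis of continuous functions satisfies*
$$\kappa(\Phi)\le(2+\delta)\Lambda(a)+C_\delta,\qquad \eta_m(\Phi)\ge(1-\delta)a_m\quad\text{for all }m\ge m_\delta .$$

**Corollary 1.** *We have*
$$\lim_{K\to\infty}\frac1K\sup\Big\{\sum_{m\ge1}\eta_m(\Phi):\kappa(\Phi)\le K\Big\}=\frac e2 .$$

### 4.2. A perturbation of the cosine basis

Theorem 2 controls $\kappa$, but not the individual basis functions. A different construction gives uniform boundedness, at the cost of a constant factor in efficiency.

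**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $a_1\ge a_2\ge\cdots>0$ satisfy $\sum_ma_m\le1$, and let $\delta\in(0,1)$. Then some basis of continuous functions satisfies*
$$\sup_{k\ge0}\|\phi_k-c_k\|_\infty\le\delta,\qquad \eta_m(\Phi)\ge c\,\delta a_m\quad\text{for all }m\ge1 .$$

Theorems 1 and 3 immediately give the following criterion.

**Corollary 2.** *For a positive nonincreasing sequence $a$, the following are equivalent.*

(i) *Some uniformly bounded basis has $\inf_m\eta_m/a_m>0$.*

(ii) *Some basis with $\kappa<\infty$ has $\inf_m\eta_m/a_m>0$.*

(iii) $\sum_ma_m<\infty$.

### 4.3. Asymptotic normality

For the uniform design and $\lambda\le1/n$, the perturbed basis gives the finite-order rate and normality of Zeng and Xia (2019) without their boundary conditions.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $g_0\in\mathcal W^m$ for some $m\ge1$. Use a basis from Theorem 3 with Gaussian eigenvalues, where $\lambda\le1/n$ and $(-\ln\lambda)^{1/2}/\omega\asymp n^{1/(2m+1)}$. Then*
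$$\|\hat g-g_0\|^2=O_p(n^{-2m/(2m+1)}).$$
*For each $x\in[0,\pi]$, we have $V_n(x)\asymp n^{-2m/(2m+1)}$ and*
$$\frac{\hat g(x)-g_0^\star(x)}{\sqrt{V_n(x)}}\xrightarrow{d}N(0,1).$$
*The ratio of $\sqrt{V_n(x)}$ to its value for the cosine basis, with the same $(\omega,\lambda)$, differs from one by at most $\delta+o(1)$.*

## 5. Comparison of Estimation Efficiency

**Example 1** (periodic Gaussian kernel). The Fourier basis has $\kappa=1$. For $g(x)=x$ we have $\operatorname{dist}(g,S_N)\asymp N^{-1/2}$. Proposition 3(i) gives $\eta_m=0$ for every $m$.

**Example 2** (symmetric periodic Gaussian kernel). The cosine basis has $\kappa=2$. It diagonalizes $\|\cdot\|_1$, so Pinsker's weights give $\eta_1=1$. For $g(x)=x$ we have $\operatorname{dist}(g,S_N)\asymp N^{-3/2}$, so $\eta_m=0$ for $m\ge2$. Thus $\Lambda(\eta)=1$, and the asymptotically extremal relation $\kappa=2\Lambda(\eta)$ holds exactly for this kernel.

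**Example 3** (perturbed cosine basis). Theorem 3 gives a basis bounded by $\sqrt2+\delta$ with $\eta_m\ge c'\delta/\{m\ln^2(m+1)\}$ for all $m$. By Corollary 2, the exponent of the logarithm cannot be lowered to one, however large a uniform bound is allowed.

**Example 4** (Legendre basis). The standard Legendre error bound (Schwab (1998, Chapter 3)), rescaled to $[0,\pi]$, is
$$\operatorname{dist}^2(g,S_N)\le\Big(\frac\pi2\Big)^{2m}\frac{(N-m)!}{(N+m)!}\,\|g^{(m)}\|^2,\qquad N\ge m.$$
Proposition 3(ii) gives $\eta_m>1/3$ for all $m$. Here $\sum_{k<N}\phi_k^2(0)=N^2$, so $\kappa=\infty$. The decay of efficiency in Theorem 1 is therefore due to the bound on the variance; a single basis can otherwise serve all orders well.

Two limits of scope should be noted. The constant $e/2$ is proved optimal in terms of $\kappa$, and we do not determine the best constant in terms of $M^2$. Also, the results concern a fixed ordered basis. They do not cover the ordinary Gaussian kernel with a varying bandwidth, whose eigenfunctions change with the bandwidth.

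## Supplementary Material

### S1. Proofs of the propositions

**Proof of Proposition 1.** Part (i) follows from the definition, and (ii) from $\int_0^\infty\ln_+(a/\xi)\,d\xi=a$. For (iii), let $\nu(\xi)$ be the number of indices with $a_m\ge e\xi$. The supremum of these indices is at least $\nu(\xi)$, so the integrand of $\Lambda(a)$ is at least $\nu(\xi)$. Finally, $\int_0^\infty\nu=\sum_ma_m/e$. ∎

**Proof of Proposition 2.** Let $v(x)=(\sqrt{w_k}\phi_k(x))_k\in\ell^2$ and $W=\operatorname{diag}(w_k)$. Since $\kappa<\infty$, we have $\sum_{k<N}\phi_k^2\le CN$ for all $N$. Summation by parts gives $|v(x)|^2\le CD$.

Writing $g=\vartheta^\top v$ turns the penalty into $\vartheta^\top(I-W)\vartheta$. The normal equations then give
$$\hat g(x)-g_0^\star(x)=v(x)^\top B(\alpha+\beta),\qquad B=(I+\Delta)^{-1},\tag{S.1}$$
where
$$\Delta=\frac1n\sum_iv(x_i)v(x_i)^\top-W,\qquad \alpha=\frac1n\sum_i\epsilon_iv(x_i),$$
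and $\beta$ is $n^{-1}\sum_i(g_0-g_0^\star)(x_i)v(x_i)$ minus its expectation. With HS denoting the Hilbert–Schmidt norm,
$$E\|\Delta\|_{\rm HS}^2\le \frac{C^2D^2}{n}\to0,\qquad E|\beta|^2\le\frac{CD}{n}\|g_0-g_0^\star\|^2.\tag{S.2}$$

Hence the norm of the conditional bias is $(1+o_p(1))\|g_0-g_0^\star\|$. The integrated conditional variance is $(\sigma^2/n)\operatorname{tr}\{WB(W+\Delta)B\}$. Since $\|W\|_{\rm HS}^2=Q\ge1$ and $\|B-I\|=o_p(1)$, this trace is $Q(1+o_p(1))$. ∎

**Proof of Proposition 3.** Put $u=(n/\sigma^2)^{1/(2m+1)}$.

(i) Let $0<a<\eta_m$. For large $n$, some nonincreasing $w$ has $\sup_{\mathcal B_m}R_n\le P_mu^{-2m}/a$. In particular, $Q\le P_mu/a$.

Given a large $N$, take the largest $n$ with $(1+1/m)^2P_mu/a\le N$. The ratio of the two sides tends to one. Since $Nw_N^2\le Q$, we have $w_k\le m/(m+1)$ for $k\ge N$. Consequently
$$\operatorname{dist}^2(g,S_N)\le(m+1)^2P_mu^{-2m}/a,\qquad g\in\mathcal B_m .$$
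It follows that
$$J_m\le(m+1)(2m+1)^{1/2}(1+1/m)^ma^{-m-1/2}\le10m^2a^{-m-1/2}.$$
Let $a\uparrow\eta_m$.

(ii) For Gaussian eigenvalues and $\lambda<1$, put $N=(-2\ln\lambda)^{1/2}/\omega$. Then $w_k=(1+\lambda^{1-k^2/N^2})^{-1}$. Thus $w_k\ge1/2$ for $k\le N$, and $w_k\le\lambda^{2(k-N)/N}$ for $k>N$. For $0<b<1$ we obtain
$$\begin{gathered}\|g-g^\star\|^2\le\lambda^{2(1-b^2)}\|g\|^2+\operatorname{dist}^2(g,S_{\lfloor bN\rfloor}),\\ \frac N4\le Q\le D\le N+2+\frac N{2\ln(1/\lambda)} .\end{gathered}\tag{S.3}$$
Take $\lambda=e^{-(\ln n)^2}$, and choose $\omega$ so that $N=t\rho u$. Then
$$\sup_{\mathcal B_m}R_n\le\{(bt)^{-2m}+t\rho+o(1)\}u^{-2m}.$$
Let $b\uparrow1$. ∎

### S2. A filtering identity

Theorems 1 and 2 both use the causal filtering formula of Yovits and Jackson (1955), in the following form.

**Lemma S1.** *Let $\ell\ge0$ be even and integrable on $\mathbb R$. Put*
$$L=\frac1\pi\int_{\mathbb R}\ell,\qquad \Psi(z)=\exp\Big\{-\frac1\pi\int_{\mathbb R}\frac{\ell(t)}{z-it}\,dt\Big\},\quad\operatorname{Re}z>0 .$$
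*Then $|\Psi|\le1$, $|\Psi(i\xi)|=e^{-\ell(\xi)}$ almost everywhere, and*
$$\frac1{2\pi}\int_{\mathbb R}\big\{|1-\Psi(i\xi)|^2+1-|\Psi(i\xi)|^2\big\}\,d\xi=L.\tag{S.4}$$

**Proof.** The function $-\ln|\Psi|$ is the Poisson integral of $\ell$. This gives the first two claims, and shows that $\tau\{1-\Psi(\tau)\}\to L$ as $\tau\to+\infty$.

The integrand in (S.4) equals $2\operatorname{Re}\{1-\Psi(i\xi)\}\ge0$. Poisson's formula gives
$$\tau\{1-\Psi(\tau)\}=\frac1\pi\int\frac{\tau^2}{\tau^2+\xi^2}\operatorname{Re}\{1-\Psi(i\xi)\}\,d\xi .$$
Apply monotone convergence. ∎

### S3. Proof of Theorem 1

We construct a function with a tall peak at the boundary. It is a sum of pieces, each well approximated by $S_N$ because of the efficiency at one order. Hence $S_N$ must contain a tall peak too.

Assume $\kappa<\infty$, and define $b_m\in[0,1]$ by
$$b_m^m=\frac{\eta_m^{m+1/2}}{20m^4}.$$
Indices with $b_m=0$ are omitted in Steps 1–3. By Proposition 3(i),
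$$\sum_mJ_mb_m^m\le\sum_m\frac1{2m^2}<1.\tag{S.5}$$

*Step 1: the peak.* Fix an integer $q$ and apply Lemma S1 to
$$\ell(\xi)=\min\Big\{q,\ \max_{m\le q}m\ln_+\frac{b_m}{|\xi|}\Big\}.$$
This function is bounded and supported in $[-1,1]$. Therefore $1-\Psi$ and $1/\Psi-1$ are bounded and are $O(1/|z|)$ at infinity. Both belong to the Hardy space $H^2$ of the right half-plane.

By the Paley–Wiener theorem, $1-\Psi$ is the Laplace transform of a real function $\gamma\in L^2(0,\infty)$. By (S.4), $\int_0^\infty\gamma^2\le L$.

Use the Fourier transform $\mathcal Fh(\xi)=\int h(y)e^{-i\xi y}dy$. The complex conjugate of $1/\Psi(i\xi)-1$ is the transform of a function supported in $(-\infty,0]$. Adding this function to $\gamma$ gives $h\in L^2(\mathbb R)$ with
$$h=\gamma\ \text{ on }(0,\infty),\qquad \mathcal Fh(\xi)=\frac{1-|\Psi(i\xi)|^2}{\overline{\Psi(i\xi)}}.$$
Thus $|\mathcal Fh|\le e^\ell$, and $\mathcal Fh=0$ where $\ell=0$.

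Partition $\{\ell>0\}$ according to the least maximizing index $m$ in the definition of $\ell$. Restricting $\mathcal Fh$ to these symmetric sets gives $h=\sum_{m\le q}h_m$. Each $h_m$ is real, has spectrum in $[-1,1]$, and satisfies $|\xi|^m|\mathcal Fh_m|\le b_m^m$. Hence
$$\|h_m^{(m)}\|_{L^2(\mathbb R)}\le b_m^m .$$

*Step 2: approximation.* Let $\tilde S_N=\{v(\cdot/N):v\in S_N\}$, regarded as a subspace of $L^2(0,\pi N)$ with Lebesgue measure. By scaling, the distance from $h_m$ to $\tilde S_N$ is at most
$$(J_m+o(1))\Big(\|h_m^{(m)}\|_{L^2(\mathbb R)}^2+N^{-2m}\|h_m\|_{L^2(\mathbb R)}^2\Big)^{1/2}.$$
Let $v_N$ be the projection of $\gamma$ onto $\tilde S_N$. By (S.5) and (2.1), for large $N$,
$$\|\gamma-v_N\|_{L^2(0,\pi N)}\le1,\qquad\|v_N\|_\infty^2\le(\kappa+o(1))\frac L\pi .$$

*Step 3: the height of the peak.* Integrate $\gamma=v_N+(\gamma-v_N)$ against $\tau e^{-\tau y}$ over $(0,\pi N)$, and let $N\to\infty$. For every $\tau>0$, this gives
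$$\tau\{1-\Psi(\tau)\}\le\sqrt{\kappa L/\pi}+\sqrt\tau .$$
Since $\ell$ is supported in $[-1,1]$, we have $\Psi(\tau)\le\exp\{-L\tau/(\tau^2+1)\}$.

Suppose $L\ge1$ and take $\tau=L^{3/2}$. By $1-e^{-x}\ge x-x^2/2$, the left side above is at least $L-1-\sqrt L/2$. Therefore
$$\sqrt L\le\sqrt{\kappa/\pi}+3L^{1/4}.$$
It follows that $\kappa\ge(1-\delta)\pi L-C_\delta$, whatever the value of $L\ge0$. As $q\to\infty$, $\pi L$ increases to $2\Lambda(b)$, so
$$\kappa\ge2(1-\delta)\Lambda(b)-C_\delta .$$

*Step 4: from $b$ to $\eta$.* If $\eta_m\ge m^{-3}$, then $b_m/\eta_m\ge(20m^6)^{-1/m}$, which tends to one. Hence there is $m_0$, depending only on $\delta$, such that
$$\eta_m\le\max\{(1+\delta)b_m,\ m^{-3}\},\qquad m>m_0 .$$
Proposition 1 gives $\Lambda(\eta)\le(1+\delta)\Lambda(b)+2+m_0^2$. Renaming $\delta$ proves the first assertion. The second follows from Proposition 1(iii) and $1\le\kappa\le M^2$. ∎

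### S4. Proofs of Theorem 2 and Corollary 1

We take the leading eigenspaces of a sum of Sobolev kernels, and then adjust them so that they are nested.

Put $\theta=1+\delta$, and choose $m_0\ge4$ with $r:=\theta^{-m_0}\le\delta/4$. Then $\sum_{m\ge m_0}\theta^{-2m}\le1$. Replace each $a_m$ by $\max(a_m,m^{-3})$, and $a_{m_0}$ by $1$. This increases $\Lambda(a)$ by at most $m_0+2$.

Let $G_m$ be the integral operator of the reproducing kernel of $(\mathcal W^m,\|\cdot\|_m)$. For real $N\ge1$ and an integer $q\ge m_0$, put
$$K_{N,q}=\sum_{m=m_0}^q(a_mN)^{2m}G_m .$$
By the theorem on sums of kernels (Aronszajn (1950)), its RKHS norm $|g|=\|K_{N,q}^{-1/2}g\|$ satisfies
$$|g|^2=\min\Big\{\sum_{m=m_0}^q(a_mN)^{-2m}\|g_m\|_m^2:\ g=\sum_{m=m_0}^qg_m\Big\}.\tag{S.6}$$

*Step 1: a pointwise bound.* Let $\kappa_1=2\theta\Lambda(a)+4$. We claim that, for fixed $q$ and all large $N$,
$$\|g\|_\infty^2\le\kappa_1N(\|g\|^2+|g|^2).\tag{S.7}$$

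Let $s(\xi)=\sum_{m=m_0}^q(a_m/\xi)^{2m}$. The positive even polynomial $\xi^{2q}\{1+s(\xi)\}$ equals $|p(i\xi)|^2$, where $p$ is real and monic of degree $q$, with all zeros in $\operatorname{Re}z<0$. For $\ell=\frac12\ln(1+s)$, the function in Lemma S1 is $\Psi(z)=z^q/p(z)$. Indeed, both functions are outer, have the same boundary modulus, and are positive on the positive axis.

Let $\gamma$ and $\gamma_m$, $1\le m\le q$, have Laplace transforms $1-\Psi(z)$ and $\Psi(z)/z^m$. These functions decay exponentially. Since $s|\Psi|^2=1-|\Psi|^2$ on the imaginary axis, (S.4) reads
$$\int_0^\infty\gamma^2+\sum_{m=m_0}^qa_m^{2m}\int_0^\infty\gamma_m^2=L.\tag{S.8}$$
Also $\gamma_1(0)=1$ and $\gamma_1'=-\gamma$, while $\gamma_m(0)=0$ and $\gamma_m'=\gamma_{m-1}$ for $m\ge2$.

By symmetry it suffices to bound $g(x)$ for $x\le\pi/2$. Take a minimizing decomposition in (S.6). Put $f_m(y)=g_m(x+y/N)$ on $[0,Y]$, where $Y=\pi N/2$, and $f=\sum_mf_m$. Repeated integration by parts gives
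$$g(x)=\int_0^Y\gamma f+\sum_m(-1)^m\int_0^Y\gamma_mf_m^{(m)}+o(1)|g| .$$
The last term collects the boundary terms at $Y$. Each is an exponentially small factor times a derivative of $f_m$ of order below $m$, and these derivatives are $O(N^q)|g|$ by Sobolev embedding.

We have $\int_0^Yf^2\le\pi N\|g\|^2$ and $\int_0^Y(f_m^{(m)})^2\le\pi N^{1-2m}\|g_m\|_m^2$. The Cauchy–Schwarz inequality and (S.8) now give
$$g(x)^2\le(\pi L+o(1))N(\|g\|^2+|g|^2),$$
uniformly in $x$ and $g$.

Finally, $s(\xi)\le\max_m(\theta a_m/\xi)^{2m}$, which is at most $(\theta/\xi)^2$ for $\xi>\theta$. Hence
$$\pi L=\int_0^\infty\ln(1+s)\le2\theta\Lambda(a)+\theta\ln2+\theta<\kappa_1 .$$
This proves (S.7).

*Step 2: counting eigenvalues.* Let $d$ be the number of eigenvalues of $K_{N,q}$ exceeding $1/\delta$. For fixed $q$ and large $N$,
$$N/\theta\le d\le\theta^2N.\tag{S.9}$$
On the span of the $c_k$ with $k\le N/\theta$, formula (S.6) gives $|g|^2\le2r^2\|g\|^2$. Since $2r^2<\delta$, the min–max principle gives the lower bound.

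For the upper bound, let $\mathcal T$ be spanned by the polynomials of degree at most $q$ and by $\cos2kx$, $\sin2kx$ with $0<2k<\theta N$. Take $g\in\mathcal W^m$ with $m\le q$. Subtract a polynomial of degree at most $m$ so that the derivatives of orders $0,\ldots,m-1$ agree at the two endpoints. This only removes the mean of $g^{(m)}$. Fourier expansion therefore gives
$$\operatorname{dist}(g,\mathcal T)\le(\theta N)^{-m}\|g^{(m)}\|.$$
Thus $\langle K_{N,q}v,v\rangle\le\sum_{m\ge m_0}\theta^{-2m}\|v\|^2\le\|v\|^2$ for $v\perp\mathcal T$. Consequently $d\le\dim\mathcal T\le\theta N+q+1$.

*Step 3: nested spaces.* Let $N_j=\theta^j$ for large $j$. Let $q_j$ increase to infinity so slowly that (S.7) and (S.9) hold for $(N_j,q_j)$. Write $|\cdot|_j$ for the corresponding norm. Let $\Pi_j$ be the spectral projection for the eigenvalues exceeding $1/\delta$, and let $d_j$ be its rank.

Both $\Pi_j$ and $I-\Pi_j$ are contractions for $|\cdot|_j$. Moreover,
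$$|g|_{j+1}\le r|g|_j,\qquad\|g-\Pi_jg\|\le\delta^{-1/2}|g|_j,\qquad|\Pi_jg|_j\le\delta^{1/2}\|\Pi_jg\| .$$
For $v$ in the range of $\Pi_j$, put $v_j=v$ and $v_i=\Pi_iv_{i-1}$ for $i>j$. The inequalities above give
$$\|v_i-v_{i-1}\|\le r^{i-j}\|v\|,\qquad|v_i-v_{i-1}|_i\le\delta^{1/2}r^{i-j}\|v\| .$$
By (S.7), the $v_i$ converge uniformly to a continuous function $T_jv$, and
$$\|T_jv\|_\infty\le(\theta\kappa_1N_j)^{1/2}\sum_{l\ge0}(r\sqrt\theta)^l\,\|v\|\le\theta(\theta\kappa_1N_j)^{1/2}\|v\| .$$
Also $\|T_jv\|\ge\{1-r/(1-r)\}\|v\|\ge\|v\|/\theta$. The range $\mathcal V_j$ of $T_j$ therefore has dimension $d_j$, and
$$\|f\|_\infty^2\le\theta^5\kappa_1N_j\|f\|^2,\qquad f\in\mathcal V_j.\tag{S.10}$$
Since $T_jv=T_{j+1}\Pi_{j+1}v$, we have $\mathcal V_j\subset\mathcal V_{j+1}$.

Now take $g\in\mathcal B_m$ with $m_0\le m\le q_j$, and $v=\Pi_jg$. Iterating the identity $g-v_i=(g-\Pi_ig)+\Pi_i(g-v_{i-1})$ gives
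$$\operatorname{dist}(g,\mathcal V_j)\le\sum_{i\ge j}\|g-\Pi_ig\|\le2\delta^{-1/2}|g|_j\le2\delta^{-1/2}(a_mN_j)^{-m}.\tag{S.11}$$

*Step 4: the basis.* By (S.11), the union of the $\mathcal V_j$ is dense in $L^2$. Choose a basis with $S_{d_j}=\mathcal V_j$.

If $d_{j-1}<N\le d_j$, then $N_j\le\theta^2N$ by (S.9). Hence (S.10) gives $\kappa\le\theta^7\kappa_1$.

If $d_j\le N<d_{j+1}$, then $N\le\theta^3N_j$. Since $2\delta^{-1/2}\le\theta^{m_0}$, (S.11) gives $J_m\le(\theta^4/a_m)^m$ for $m\ge m_0$. Proposition 3(ii) with $t=\theta$ yields $\eta_m\ge\theta^{-6}a_m$. Renaming $\delta$ proves Theorem 2. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1 and Proposition 1(iii).

For the lower bound, take $a_m=(m!)^{-1/m}$ for $m\le q$, and $a_m=0$ otherwise. For $m\le q$ we have $m\ln(a_m/\xi)=\sum_{j\le m}\ln\{1/(j\xi)\}$. Hence $\Lambda(a)\le\sum_{j\le q}1/j\le1+\ln q$. By Stirling's formula, $\sum_{m\ge m_\delta}a_m=(e+o(1))\ln q$.

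Apply Theorem 2 with the largest $q$ for which $(2+\delta)(1+\ln q)+C_\delta\le K$. The lower limit in the corollary is then at least $(1-\delta)e/(2+\delta)$. Let $\delta\downarrow0$. ∎

### S5. Proof of Theorem 3

We construct a unitary operator, close to the identity, that removes all odd derivatives at the endpoints. Matching derivatives by a mixture of dilations is the idea behind the extension operator of Seeley (1964). The infinite product below is a classical device for non-quasianalytic classes.

In this proof $C$ denotes absolute constants, and $R\ge2$ is a large parameter. Constants $C_m$ may depend on $m$, $a$ and $R$.

*Step 1: a function with prescribed moments.* On $\mathbb C\setminus[1,\infty)$, with principal branches, let
$$\Omega(z)=e^{-(1-z)^{-1/4}}\,(1+\sqrt{1-z})^{-2}\prod_{j\ge1}(1+a_j\sqrt{1-z})^{-1}.$$
The product converges because $a$ is summable. The exponential factor has modulus at most one. For $0<b\le1$,
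$$|1+b\sqrt{1-z}|^2\ge1+b^2|1-z|\ge\max(1,b^2|z|).$$
With $a_0=1$, it follows that $|\Omega(z)|\le a_m^{-m}|z|^{-1-m/2}$ for every $m\ge0$. Also $\Omega\ge1/C$ on $[0,1/4]$.

For $z_0=R^{-2}$ and every integer $j\ge0$, Cauchy's formula gives
$$z_0^j\,\Omega(z_0)=\frac1\pi\int_1^\infty\frac{z^j\operatorname{Im}\Omega(z+i0)}{z-z_0}\,dz .$$
Define
$$\psi(s)=\frac{2\operatorname{Im}\Omega(s^2/R^2+i0)}{\pi\,\Omega(R^{-2})\,(s^2-1)}\quad(s>R),\qquad\psi(s)=0\quad(s\le R).$$
The substitution $z=s^2/R^2$ and the bound on $\Omega$ yield
$$\int s^{2j+1}\psi(s)\,ds=1\quad(j\ge0),\qquad\int s^b|\psi(s)|\,ds\le Ca_m^{-m}R^{b-1}\quad(b\le m+2).\tag{S.12}$$

The function $\psi$ is a Schwartz function. To see this, put $t=\sqrt{z-1}$ on the cut. The product $\prod_j(1-ia_jt)^{-1}$ is holomorphic and rapidly decreasing in $|\operatorname{Im}t|\le1/2$, so its derivatives decrease rapidly by Cauchy's estimates. The exponential factor vanishes to infinite order at $t=0$.

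*Step 2: a unitary operator on the half-line.* On $L^2(0,\infty)$ define an operator $A$ and its adjoint by
$$Ag(x)=\int\psi(s)g(sx)\,ds,\qquad A^*g(x)=\int\psi(s)g(x/s)\,\frac{ds}s .$$
They commute, because dilations commute. By (S.12), both have norm at most $C/R$ on $L^2$ and on the bounded continuous functions. For the seminorm $\|g^{(m)}\|_{L^2}$, the norm of $A^*$ is at most $C/R$, and that of $A$ is at most $C(R/a_m)^m$.

Take $R$ larger than a suitable absolute constant. Then $(I-A^*)^{-1}=\sum_l(A^*)^l$ converges in all these norms. The operator
$$U_0=(I-A)(I-A^*)^{-1}$$
is unitary, since $I-A$ is normal and invertible. By the moment identities in (S.12), $I-A$ annihilates odd derivatives at zero. Hence, for $g\in H^m(0,\infty)$,
$$(U_0g)^{(i)}(0)=0\ \ (i<m\text{ odd}),\qquad\|(U_0g)^{(m)}\|_{L^2}\le(CR/a_m)^m\|g^{(m)}\|_{L^2}.\tag{S.13}$$

Put $F=U_0-I=(I-A^*)^{-1}(A^*-A)$. Both $F$ and $F^*$ have norm at most $C/R$, on $L^2$ and in the uniform norm.

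*Step 3: passage to the interval.* Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For an operator $X$ acting on the left half of $[0,\pi]$, let $X^\sharp$ be its mirror image under $x\mapsto\pi-x$. Set
$$T=I+\chi F\chi+(\chi F\chi)^\sharp .$$
Unitarity of $U_0$ gives $F+F^*+FF^*=0$. Therefore
$$TT^*=I-Z,\qquad Z=Z_0+Z_0^\sharp,\qquad Z_0=\chi F(1-\chi^2)F^*\chi .$$

We claim that, for every $m$,
$$\sum_kk^{2m}\langle Zg,c_k\rangle^2\le C_m\|g\|^2.\tag{S.14}$$
The function $f=(1-\chi^2)F^*\chi g$ vanishes on $[0,1/2]$. Since $\psi$ is supported in $[2,\infty)$, $A^*f$ vanishes on $[0,1]$. Since $\psi$ is Schwartz,
$$Af(x)=\frac1x\int_{1/2}^\infty\psi(t/x)f(t)\,dt$$
is smooth on $[0,1]$ and vanishes to infinite order at zero. Its $H^m(0,1)$ norm is at most $C_m\|g\|$.

The values of $A^*h$ on $[0,1]$ depend only on those of $h$ on $[0,1]$. Hence $(I-A^*)^{-1}$ acts boundedly on $H^m(0,1)$, and it preserves the vanishing at zero of all derivatives of order below $m$. Thus $Z_0g=\chi Ff$ lies in $H_0^m(0,\pi)$, with norm at most $C_m\|g\|$. This proves (S.14).

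For large $R$ the operator $T$ is invertible, so $U=(I-Z)^{-1/2}T$ is unitary. Define
$$\phi_k=U^*c_k=T^*(I-Z)^{-1/2}c_k .$$
These functions form an orthonormal basis. The binomial series for $(I-Z)^{-1/2}$ also converges in operator norm on $C[0,\pi]$. Hence $\phi_k$ is continuous and $\|\phi_k-c_k\|_\infty\le C/R$. Taking $R=C'/\delta$, with $C'$ absolute and large, gives the first assertion.

*Step 4: efficiency.* Let $g\in\mathcal W^m$. Near zero, $Tg=U_0(\chi g)$, and the analogous identity holds near $\pi$. By (S.13), the even $2\pi$-periodic extension of $Tg$ lies in $H^m$. Therefore
$$\sum_kk^{2m}\langle Tg,c_k\rangle^2=\|(Tg)^{(m)}\|^2 .$$
Moreover, $\langle g,\phi_k\rangle=\langle Ug,c_k\rangle$, and $U=T+ZX$ for an operator $X$ bounded on $L^2$.

Write $\Gamma_N(g)=(\sum_{k\ge N}k^{2m}\langle g,\phi_k\rangle^2)^{1/2}$. Leibniz's rule, (S.13) and (S.14) give
$$\Gamma_0(g)\le(CR/a_m)^m\|g^{(m)}\|+C_m\|g\|_{H^{m-1}} .$$

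The last term does not affect $J_m$. Indeed, any sequence $g_N\in\mathcal B_m$ has a subsequence converging to some $g\in\mathcal B_m$, weakly in $\mathcal W^m$ and strongly in $H^{m-1}$. Along this subsequence,
$$N^m\operatorname{dist}(g_N,S_N)\le\Gamma_N(g)+\Gamma_0(g_N-g)\le2(CR/a_m)^m+o(1).$$
Thus $J_m\le(2CR/a_m)^m$. Proposition 3(ii) with $t=1$ gives $\eta_m\ge c\,\delta a_m$. ∎

### S6. Proof of Theorem 4

Let $N=(-2\ln\lambda)^{1/2}/\omega\asymp n^{1/(2m+1)}$. By (S.3) with $b=1/2$, and since $J_m<\infty$,
$$Q\asymp D\asymp N=o(\sqrt n),\qquad\|g_0-g_0^\star\|=O(N^{-m}).$$
The rate of convergence follows from Proposition 2.

For $0<x<\pi$, summation by parts gives $\sum_kw_k^2c_k^2(x)=Q+O(1)$. At the endpoints the sum is $2Q+O(1)$. By the triangle inequality in $\ell^2$,
$$\Big|\Big\{\sum_kw_k^2\phi_k^2(x)\Big\}^{1/2}-\Big\{\sum_kw_k^2c_k^2(x)\Big\}^{1/2}\Big|\le\delta\sqrt Q .$$
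This proves the assertions about $V_n(x)$. In particular, $V_n(x)\asymp N/n$.

Now use (S.1) and (S.2). The term $v(x)^\top B\beta$ is $O_p(N^{1/2-m}\sqrt{N/n})$. The term $v(x)^\top(B-I)\alpha$ has conditional mean zero and conditional variance $o_p(N/n)$. Both are negligible relative to $\sqrt{V_n(x)}$.

The remaining term is
$$v(x)^\top\alpha=\frac1n\sum_i\epsilon_i\,v(x)^\top v(x_i).$$
It is a sum of IID centered variables with total variance $V_n(x)$. After division by $\sqrt{V_n(x)}$, its $i$th summand is at most $C|\epsilon_i|\sqrt{N/n}$ in absolute value. Since $\epsilon_i$ is square integrable and independent of $x_i$, Lindeberg's condition holds. ∎
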